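\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bu}{\mathbf{u}}
\allowdisplaybreaks

\begin{document}

\title{How to Securely Approximate the XOR of a Doubly Symmetric Binary Source}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two users hold correlated bit strings, a third user wants their bitwise XOR,
and nobody may learn anything else. For a doubly symmetric binary source with
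parameter $p$, Data, Dey, Mishra, and Prabhakaran (2014) showed that passing
from zero error to vanishing block error lowers the rate of every link, and
the rate of randomness, from $1$ to the binary entropy $H_2(p)$. We ask how
much more is saved if a fraction $D$ of the output bits may be wrong on
average, while the privacy conditions stay the same.

For honest-but-curious users, $0<p\le 1/2$, and $0\le D\le p$, we show that
the least rate between the two data holders and the least rate of randomness
both equal $(1-D/p)H_2(p)$. For these two resources, no interactive protocol
improves on computing part of the XOR and guessing zeros for the rest. If
either resource is at its minimum, the other two links need this rate as well.
For $p=1/2$ we determine the entire rate region. The converse rests on an
entropy inequality for the source conditioned on an arbitrary combinatorial
rectangle. Its special case for affine subspaces is the inequality with which
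Wu (2026) settled the Ancheta--Massey problem on linear lossy compression.
\end{abstract}

\section{Introduction}\label{sec:intro}

Three honest-but-curious users with pairwise private links and private
randomness can compute any function of their data so that no single user
learns more than its own input and output imply~\cite{BGW88,CCD88}. The
communication and randomness that this takes are known exactly for only a few
functions.

One of them is the modulo-two sum studied by K\"orner and
Marton~\cite{KornerM79}. Alice and Bob hold $n$ independent samples
$(X_i,Y_i)$ of a doubly symmetric binary source (DSBS): $X_i$ is a uniform bit,
and $Z_i=X_i\oplus Y_i$ is Bernoulli($p$) and independent of $X_i$. Charlie
wants $Z_1,\dots,Z_n$. With zero error and perfect privacy, each of the three
links must carry one bit per symbol, and one random bit per symbol is
consumed~\cite{DataPP16}. Data, Dey, Mishra, and Prabhakaran~\cite{DDMP14}
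proved that all four rates fall to exactly $H_2(p)$ when the block error
probability only has to vanish. In their protocol, Alice and Bob mask the
K\"orner--Marton syndromes with a common one-time pad.

In this paper we relax correctness by one more step, and let Charlie get a
fraction $D$ of the bits wrong. He may still learn nothing beyond the exact
sum. This is the requirement that Feigenbaum et al.~\cite{Feigenbaum06} place
on a private approximation. It matters here because the error made by a
quantizer depends on the quantizer's input, so an approximate sum can reveal
more about the data than the exact sum does.

A naive scheme runs the protocol of~\cite{DDMP14} on a fraction $1-D/p$ of the
symbols and outputs zero elsewhere. Its four rates are all
\begin{equation}\label{eq:line}
R^*(D):=(1-D/p)\,H_2(p).
\end{equation}
The converse of~\cite{DDMP14}, with Fano's inequality applied bit by bit, gives
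only Shannon's rate--distortion function $H_2(p)-H_2(D)$, which is strictly
smaller for $0<D<p$. One might expect good quantizers to recover some of the
difference.

We show that they recover none of it on the Alice--Bob link or in the
randomness: $R^*(D)$ is the minimum of each. This holds for any number of
rounds and however large the other rates are. Moreover, a protocol that attains
either minimum needs rate $R^*(D)$ on both of Charlie's links. For independent
inputs ($p=1/2$) we find the whole four-dimensional region. There quantization
does shorten the messages to Charlie, but only at the cost of a longer key. For
$p<1/2$ we do not determine how far Charlie's links can be reduced when both of
the other resources exceed their minimum.

The closest work besides~\cite{DDMP14} concerns linear source coding.
Massey~\cite{Massey78} asked whether \eqref{eq:line} is the best rate for
\emph{linear} lossy encoders of a Bernoulli($p$) source.
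Ancheta~\cite{Ancheta78} proved this for $p=1/2$, and Wu~\cite{Wu26} recently
proved it for all $p$ by bounding the entropy of a Bernoulli vector conditioned
on an affine subspace. We follow Wu in seeking a bound on each posterior that
is linear in its bit error. His proof, however, compares a coset with its
subspace, and the posteriors of a general protocol have no such structure. We
prove by a different method an inequality that holds for every such posterior
and contains his as a special case. Lossy computation of sums without privacy
is studied in~\cite{KrithivasanP11,Wagner11}. Key rates for exact secure sums
of independent uniform inputs are found in~\cite{ZhaoS22}, and with leakage
in~\cite{ChouKY26}.

\section{Problem Definition and Statement of Results}\label{sec:problem}

Throughout, $0<p\le 1/2$, logarithms are to base $2$, $d$ is Hamming distance,
and boldface letters denote vectors, so that $\bZ=\bX\oplus\bY$. The
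\emph{bias} of a bit $B$ is $\E[(-1)^B]$. We put
\[
\theta:=\frac{p}{1-p},\quad \lambda:=\frac{H_2(p)}{p},\quad
\psi(s):=1-H_2\Big(\frac{1-s}{2}\Big).
\]
Thus $0<\theta\le1$ and $R^*(D)=H_2(p)-\lambda D$.

We use the protocol model of~\cite{DDMP14}. Alice (user 1) has $\bX$, Bob
(user 2) has $\bY$, and Charlie (user 3) has no input. The users' private
random variables are independent of one another and of the data.

\begin{definition}
A \emph{protocol} of block length $n$ proceeds in rounds and ends after
finitely many with probability one. In each round, each user sends each other
user a possibly empty binary string, computed from the sender's input, private
randomness, and previously received messages. The string lies in a prefix-free
code determined by the earlier messages on the same link. Finally Charlie
computes $\hat\bZ\in\{0,1\}^n$ from his messages and private randomness.
\end{definition}

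Let $M_{ij}$ be the transcript of the link between users $i$ and $j$, let
$L_{ij}$ be its length, and let $M=(M_{12},M_{13},M_{23})$. The rates of the
protocol are $r_{ij,n}=\frac1n\E[L_{ij}]$ and $\rho_n=\frac1nH(M|\bX,\bY)$.

\begin{definition}\label{def:region}
The \emph{rate region} $\mathcal R(D)$ consists of the quadruples
$(R_{13},R_{23},R_{12},\rho)$ for which some sequence of protocols satisfies
$\limsup r_{ij,n}\le R_{ij}$ on each link, $\limsup\rho_n\le\rho$, and
\begin{align}
\limsup \tfrac1n\E[d(\bZ,\hat\bZ)]&\le D,\label{eq:dist}\\
I(M_{12},M_{13};\bY|\bX)&\to0,\label{eq:privA}\\
I(M_{12},M_{23};\bX|\bY)&\to0,\label{eq:privB}\\
I(M_{13},M_{23};\bX,\bY|\bZ)&\to0.\label{eq:privC}
\end{align}
\end{definition}

The set of achievable tuples $(R_{13},R_{23},R_{12},\rho,D)$ is closed, by a
diagonal argument. It is convex, since independent protocols can be run on
disjoint parts of the block.

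\begin{theorem}\label{thm:main}
Let $0<p\le1/2$, $0\le D\le p$, and $R^*=R^*(D)$.
\begin{enumerate}
\item[(i)] $(R^*,R^*,R^*,R^*)\in\mathcal R(D)$.
\item[(ii)] Every point of $\mathcal R(D)$ has $\min(R_{12},\rho)\ge R^*$.
\item[(iii)] Every point of $\mathcal R(D)$ with $\min(R_{12},\rho)=R^*$ has
$\min(R_{13},R_{23})\ge R^*$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:half}
Let $p=1/2$ and $0\le D\le1/2$. A quadruple lies in $\mathcal R(D)$ if and only
if there is a random pair $(S,T)$, taking finitely many values in $[0,1]^2$,
such that
\begin{gather*}
\E[ST]\ge1-2D,\\
R_{13}\ge\E[\psi(S)],\qquad R_{23}\ge\E[\psi(T)],\\
\min(R_{12},\rho)\ge\E[\psi(S)+\psi(T)-\psi(ST)].
\end{gather*}
\end{theorem}

\noindent\emph{Remark 1:} The protocol for Theorem~\ref{thm:main}(i) is
perfectly private. Both converses need only that the three leakages be $o(n)$.
The bounds on $R_{12}$ use privacy against Charlie alone.

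\noindent\emph{Remark 2:} The hypothesis in (iii) cannot be dropped. Take
$S=T=\sqrt{1-2D}$ in Theorem~\ref{thm:half}. At $D=1/4$ this gives
approximately $(0.40,0.40,0.61,0.61)$, whereas $R^*=0.5$. The value of $R_{12}$
for this choice is Wyner's common information~\cite{Wyner75} of a DSBS with
parameter $D$.

To state the entropy inequality, call a distribution on
$\{0,1\}^n\times\{0,1\}^n$ \emph{rectangular} if it has the form
\begin{equation}\label{eq:rect}
P(\bx,\by)=f(\bx)\,g(\by)\,\theta^{d(\bx,\by)},\qquad f,g\ge0.
\end{equation}
The DSBS conditioned on any event $\{\bX\in A,\bY\in B\}$ is an example. For
any joint distribution of $(\bX,\bY)$ define
\begin{align}
J(\bX;\bY)&:=H(\bX|\bY)+H(\bY|\bX)-H(\bZ)\nonumber\\
&\phantom{:}=H(\bX|\bZ)-I(\bX;\bY)\label{eq:J2}\\
&\phantom{:}=H(\bY|\bX)-I(\bY;\bZ).\label{eq:J3}
\end{align}
We write $J(\bX;\bY|U)$ when every term is conditioned on $U$.

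\begin{theorem}\label{thm:ineq}
If $(\bX,\bY)$ has a rectangular distribution and $\ba\in\{0,1\}^n$, then
\begin{equation}\label{eq:ineq}
\Delta:=\lambda\,\E[d(\bZ,\ba)]-J(\bX;\bY)\ \ge\ 0.
\end{equation}
Further, for every $\epsilon>0$ there is a constant $C$, depending only on $p$
and $\epsilon$, such that $H(\bX|\bY)$ and $H(\bY|\bX)$ are both at most
\begin{equation}\label{eq:stab}
\lambda\,\E[d(\bZ,\ba)]+n\epsilon+C\Delta.
\end{equation}
\end{theorem}

\noindent\emph{Remark 3:} Let $f$ and $g$ be proportional to the indicators of
a linear subspace and of one of its cosets $A$. Then $\bZ$ is an i.i.d.\
Bernoulli($p$) vector conditioned on $A$, and it is independent of $\bX$ and of
$\bY$ separately. So $J(\bX;\bY)=H(\bZ)$, and \eqref{eq:ineq}
becomes~\cite[Lemma~1]{Wu26}. We do not use that lemma.

\section{Proof of Achievability}\label{sec:ach}

For Theorem~\ref{thm:main}(i), let $\Lambda$ be a matrix of
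$n(R^*+\epsilon)$ rows (rounded up) such that the first
$\lceil(1-D/p)n\rceil$ bits of $\bZ$ can be decoded from $\Lambda\bZ$ with
vanishing error probability~\cite{KornerM79}. As in~\cite{DDMP14}, Alice sends
Bob a uniform key $K$, and the two send Charlie $K\oplus\Lambda\bX$ and
$K\oplus\Lambda\bY$. Charlie decodes those bits and sets the others to zero, so
the distortion is at most $D+o(1)$. Each of Alice and Bob sees only a function
of $K$ and of his or her own input. Charlie sees a function of $\bZ$ and of
$K\oplus\Lambda\bX$, and the latter is independent of $(\bX,\bY)$. All three
leakages are therefore zero. Letting $\epsilon\to0$ proves (i).

For Theorem~\ref{thm:half} we first show how to make any non-interactive code
private. Shifting both inputs by a common uniform vector does this with a key
of rate $1$. We shorten the key by drawing the shift from a random list, as in
Wyner's soft-covering argument~\cite{Wyner75} and Newman's reduction of public
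randomness~\cite{Newman91}.

\begin{lemma}\label{lem:dither}
Let $\phi_1,\phi_2$ be functions on $\{0,1\}^k$ that take at most $2^{kR_1}$
and $2^{kR_2}$ values. Suppose that $Z^k$ can be estimated from
$V=(\phi_1(X^k),\phi_2(Y^k))$ with expected Hamming distance at most $kD$. Then
$(R_1,R_2,R,R)\in\mathcal R(D)$ for $R=H(V|Z^k)/k$.
\end{lemma}

\begin{proof}
Ignoring fewer than $k$ symbols, we may take $n=Nk$. Let $\Phi(\bx,\by)$ be the
result of applying $(\phi_1,\phi_2)$ to each of the $N$ sub-blocks, and let
$Q_{\bz}$ be the law of $\Phi(\bX,\bY)$ given $\bZ=\bz$. If $\bu$ is uniform on
$\{0,1\}^n$, then $\Phi(\bx\oplus\bu,\by\oplus\bu)$ has law $Q_{\bx\oplus\by}$
for every $(\bx,\by)$.

Fix a list $\bu_1,\dots,\bu_L$ with $L=2^{\lceil n(R+\epsilon)\rceil}$. Alice
sends Bob a uniform index $K$. Both add $\bu_K$ to their inputs and encode, so
Charlie receives $\bV=\Phi(\bX\oplus\bu_K,\bY\oplus\bu_K)$. He applies the given
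estimator to each sub-block. The rates tend to
$(R_1,R_2,R+\epsilon,R+\epsilon)$, and the leakages in \eqref{eq:privA} and
\eqref{eq:privB} are zero. If $\hat Q_{\bx,\by}$ is the law of $\bV$ given the
inputs, then
\[
I(\bV;\bX,\bY|\bZ)\le
\E\Big[\log\frac{\hat Q_{\bX,\bY}(\bV)}{Q_{\bZ}(\bV)}\Big].
\]

Now draw the entries of the list independently and uniformly. Given
$(\bX,\bY,K,\bu_K)$, the mean of $\hat Q_{\bX,\bY}(\bV)$ is at most
$1/L+Q_{\bZ}(\bV)$. By Jensen's inequality, the average leakage is at most
\[
\delta_N:=\E\Big[\log\Big(1+\frac1{L\,Q_{\bZ}(\bV)}\Big)\Big].
\]
In this expectation $(\bV,\bZ)$ consists of $N$ independent copies of
$(V,Z^k)$. Hence $-\log Q_{\bZ}(\bV)$ is a sum of $N$ bounded i.i.d.\ terms and
has mean $nR$. It is always $O(N)$, and it exceeds $n(R+\epsilon/2)$ with
exponentially small probability. So $\delta_N\to0$. The average distortion is
at most $D$. By Markov's inequality, a list has leakage above
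$\sqrt{\delta_N}$ or distortion above $D+\epsilon$ with probability at most
$\sqrt{\delta_N}+D/(D+\epsilon)$. This is less than $1$ for large $N$, so a
good list exists. Finally let $\epsilon\to0$.
\end{proof}

Let $p=1/2$ and fix $s,t\in[0,1]$. For large $k$, the rate--distortion theorem
gives a quantizer $\phi_1:\{0,1\}^k\to\{0,1\}^k$ with at most
$2^{k(\psi(s)+\epsilon)}$ values such that the biases $s_i$ of the bits of
$X^k\oplus\phi_1(X^k)$ have average at least $s$. Choose $\phi_2$, with biases
$t_i$, in the same way for $t$. The average of $\frac1k\sum_is_it_{i+j}$ over
the $k$ cyclic shifts $j$ is at least $st$. After cyclically relabeling the
coordinates of $\phi_2$, we may thus assume $\frac1k\sum_is_it_i\ge st$.

Since $X^k$ and $Y^k$ are independent, $\phi_1(X^k)\oplus\phi_2(Y^k)$ estimates
$Z^k$ with distortion at most $(1-st)/2$. The converse of the rate--distortion
theorem gives $I(V;Z^k)\ge k\psi(st)$, and so
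\[
H(V|Z^k)\le k\big(\psi(s)+\psi(t)-\psi(st)+2\epsilon\big).
\]
Lemma~\ref{lem:dither} and closedness now give the points of
Theorem~\ref{thm:half} with constant $(S,T)$. Convexity gives the rest.

\section{Proof of Converse}\label{sec:converse}

We first prove Theorem~\ref{thm:ineq} and then apply it to the law of the data
given the transcript. We will use Tops\o e's bounds~\cite{Topsoe01}: for
$|r|\le1$,
\begin{equation}\label{eq:topsoe}
1-r^2\le H_2\Big(\frac{1-r}2\Big)\le(1-r^2)^{1/\ln4}.
\end{equation}

\subsection{The entropy inequality}

A single coordinate of a rectangular distribution need not be rectangular. We
attach to each coordinate an auxiliary variable that removes the coupling
between $X_i$ and $Y_i$, and we choose its channel according to the guess
$a_i$. The two channels from $(x,y)\in\{0,1\}^2$ to $W$ are as follows.
\begin{itemize}
\item $Q_0$: If $x\ne y$, then $W=*$. If $x=y$, then $W=*$ with probability
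$\theta$, and $W=x$ otherwise.
\item $Q_1$: If $x\ne y$, then $W$ is a uniform bit. If $x=y$, then
$W=x\oplus1$ with probability $\eta$, and $W=x$ otherwise. Here
$\eta\in(0,1/2]$ solves $4\eta(1-\eta)=\theta^2$.
\end{itemize}
The first is the Edwards--Sokal coupling~\cite{EdwardsS88} for a single Ising
bond. The second is the auxiliary variable in Wyner's common information of the
DSBS~\cite{Wyner75}. Both are symmetric in $x$ and $y$. For each $a$ and $w$,
the nonnegative $2\times2$ matrix $\theta^{x\oplus y}Q_a(w|x,y)$ has zero
determinant, so
\begin{equation}\label{eq:rankone}
\theta^{x\oplus y}Q_a(w|x,y)=f_{a,w}(x)\,g_{a,w}(y)
\end{equation}
for some $f_{a,w},g_{a,w}\ge0$. Let $\kappa_0=0$ and $\kappa_1=1-H_2(\eta)$.
The following single-letter bound is proved in the Appendix.

\begin{lemma}\label{lem:single}
Let $(X,Y)$ have a rectangular distribution $P$ on $\{0,1\}^2$, let
$a\in\{0,1\}$, and let $W$ be drawn through $Q_a$. Then
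\begin{multline*}
\sigma_a(P):=(\lambda-\kappa_a)\Pr(Z\ne a)\\-I(W;Y|X)-H(X|Z,W)\ \ge\ 0.
\end{multline*}
If $\sigma_a(P)=0$, then $I(X;Z|W)=0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:ineq}]
Given $(\bX,\bY)$, draw each $W_i$ from $Q_{a_i}(\cdot|X_i,Y_i)$,
independently. By \eqref{eq:J2}, $J(\bX;\bY|\bW)\le H(\bX|\bZ,\bW)$. The
definition of $J$ then gives
\begin{multline}\label{eq:split}
J(\bX;\bY)\le\big[I(\bW;\bX|\bY)-I(\bW;\bZ)\big]\\
+I(\bW;\bY|\bX)+H(\bX|\bZ,\bW).
\end{multline}

To bound the bracket, split $\bW$ into $\bW'=(W_i)_{a_i=0}$ and
$\bW''=(W_i)_{a_i=1}$, and let $G=\{i:W_i=*\}$. Given $\bY$, each of $G$ and
$\bW'$ determines the other. Also $G-\bZ-(\bX,\bY)$ is a Markov chain.
Therefore
\begin{align*}
I(\bW';\bX|\bY)&=H(G|\bY)-H(G|\bZ)\\
&\le I(G;\bZ)\le I(\bW;\bZ).
\end{align*}
The entries of $\bW''$ are bits, so
\begin{align*}
I(\bW'';\bX|\bY,\bW')&\le\sum_{i:a_i=1}\big(1-H(W_i|X_i,Y_i)\big)\\
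&=\sum_{i:a_i=1}\kappa_1\Pr(Z_i=0).
\end{align*}
Adding the two bounds,
\begin{equation}\label{eq:bracket}
I(\bW;\bX|\bY)-I(\bW;\bZ)\le\sum_i\kappa_{a_i}\Pr(Z_i\ne a_i).
\end{equation}

We expand the last two terms of \eqref{eq:split} in opposite orders, so that
the same variable $U_i=(W_1^{i-1},X_{i+1}^n)$ serves for both:
\begin{align}
I(\bW;\bY|\bX)
&=\sum_i\big[H(W_i|W_1^{i-1},\bX)-H(W_i|X_i,Y_i)\big]\nonumber\\
&\le\sum_iI(W_i;Y_i|X_i,U_i),\label{eq:forward}\\
H(\bX|\bZ,\bW)&=\sum_iH(X_i|X_{i+1}^n,\bZ,\bW)\nonumber\\
&\le\sum_iH(X_i|Z_i,W_i,U_i).\label{eq:backward}
\end{align}
Here \eqref{eq:forward} uses the Markov chain $W_i-(X_i,Y_i)-U_i$.

Let $P_i$ be the conditional law of $(X_i,Y_i)$ given $U_i$. We claim that it is
rectangular. By \eqref{eq:rect} and \eqref{eq:rankone}, the probability of
$(\bx,\by,w_1^{i-1})$ is
\begin{multline*}
\theta^{x_i\oplus y_i}\Big[f(\bx)\prod_{j<i}f_{a_j,w_j}(x_j)\Big]\\
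\times\Big[g(\by)\prod_{j<i}g_{a_j,w_j}(y_j)\prod_{j>i}\theta^{x_j\oplus y_j}\Big].
\end{multline*}
Fix $w_1^{i-1}$ and $x_{i+1}^n$. The first bracket then depends only on $x_1^i$,
and the second only on $\by$. Summing over $x_1^{i-1}$ and over all $y_j$ with
$j\ne i$ proves the claim. Combining \eqref{eq:split}--\eqref{eq:backward} with
Lemma~\ref{lem:single}, we get
\begin{equation}\label{eq:slack}
\Delta\ge\sum_i\E[\sigma_{a_i}(P_i)]\ge0,
\end{equation}
which is \eqref{eq:ineq}.

We turn to \eqref{eq:stab}. The rectangular distributions on $\{0,1\}^2$ are
those with $P(0,1)P(1,0)=\theta^2P(0,0)P(1,1)$, so they form a compact set. On
the compact subset where $I(X;Z|W)\ge\epsilon/2$, the continuous function
$\sigma_a$ is positive by Lemma~\ref{lem:single}. Hence there is
$C'=C'(p,\epsilon)\ge0$ with $I(X;Z|W)\le\epsilon/2+C'\sigma_a(P)$ for all
rectangular $P$ and both values of $a$. Expanding as in \eqref{eq:forward} and
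\eqref{eq:backward},
\begin{align*}
&I(\bW;\bY|\bX)+H(\bX|\bW)\\
&\quad\le\sum_i\big[I(W_i;Y_i|X_i,U_i)+H(X_i|W_i,U_i)\big]\\
&\quad\le\lambda\,\E[d(\bZ,\ba)]+\sum_iI(X_i;Z_i|W_i,U_i)\\
&\quad\le\lambda\,\E[d(\bZ,\ba)]+n\epsilon/2+C'\Delta.
\end{align*}
The second step is Lemma~\ref{lem:single}, and the third uses \eqref{eq:slack}.
By symmetry, the same bound holds for $I(\bW;\bX|\bY)+H(\bY|\bW)$. Since
$H(\bY|\bX)\le I(\bW;\bY|\bX)+H(\bY|\bW)$, and likewise for $H(\bX|\bY)$, we
obtain
\[
H(\bX|\bY)+H(\bY|\bX)\le2\lambda\,\E[d(\bZ,\ba)]+n\epsilon+2C'\Delta.
\]
By \eqref{eq:J3} and symmetry, each term on the left is at least
$J(\bX;\bY)=\lambda\E[d(\bZ,\ba)]-\Delta$. This gives \eqref{eq:stab} with
$C=2C'+1$.
\end{proof}

\subsection{Lower bounds on the rates}

From here on $(\bX,\bY)$ is again the i.i.d.\ DSBS. The bound on $\rho$ needs a
quantitative form of the double Markov property. Inequalities of this kind
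appear in~\cite{MakarychevM05}; the Appendix has a short proof of the version we
use.

\begin{lemma}\label{lem:double}
For every discrete random variable $K$,
\[
I(K;\bX,\bY)\le(1+p^{-2})\big[I(K;\bX|\bY)+I(K;\bY|\bX)\big].
\]
\end{lemma}

Consider a sequence of protocols as in Definition~\ref{def:region}. Write
$n\epsilon_1,n\epsilon_2,n\epsilon_3$ for the leakages in
\eqref{eq:privA}--\eqref{eq:privC}. We use only that $\epsilon_j\to0$. We also
need three standard facts.

First, the prefix-free condition gives
$\E[L_{ij}]\ge H(M_{ij})$~\cite[Section~IV]{DDMP14}.

Second, on inputs $(\bx,\by)$, the event $M=m$ says that each user, on receiving
the messages listed in $m$, sends the messages listed in $m$. This is an
intersection of three events, one for each user's private randomness. So
$\Pr(M=m|\bx,\by)=f_m(\bx)g_m(\by)$, and the law of $(\bX,\bY)$ given $M=m$ is
rectangular. It also follows that $\hat\bZ-M-(\bX,\bY)$ is a Markov chain.

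Third, as in~\cite{Maurer93,AhlswedeC93},
\begin{equation}\label{eq:interact}
I(\bX;\bY|M)\le I(\bX;\bY)=n-nH_2(p).
\end{equation}
To see this, list the messages round by round, and let $B$ be a message and $F$
the list of those before it. If $B$ is sent by Alice or Charlie, the same
factorization gives $I(B;\bY|\bX,F)=0$. Hence
$I(\bX;\bY|F,B)\le I(\bX,B;\bY|F)=I(\bX;\bY|F)$. Bob's messages are symmetric.
Since $(\bX,\bY)$ takes finitely many values and the protocol ends with
probability one, we may pass to the limit.

Let $\ba(m)$ minimize $\E[d(\bZ,\ba)|M=m]$, and let
$D_n=\frac1n\E[d(\bZ,\ba(M))]$. By the second fact and \eqref{eq:dist},
$\limsup D_n\le D$. Applying Theorem~\ref{thm:ineq} for each $m$ and averaging,
\[
\Delta_n:=n\lambda D_n-J(\bX;\bY|M)\ge0.
\]
For the Alice--Bob link we now have
\begin{align}
H(M_{12})&\ge I(M_{12};\bX|\bZ,M_{13},M_{23})\nonumber\\
&=I(M;\bX|\bZ)-n\epsilon_3\nonumber\\
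&=n-H(\bX|\bZ,M)-n\epsilon_3\label{eq:M12a}\\
&=n-I(\bX;\bY|M)-J(\bX;\bY|M)-n\epsilon_3\label{eq:M12b}\\
&\ge nH_2(p)-n\lambda D_n+\Delta_n-n\epsilon_3.\label{eq:M12c}
\end{align}
Here \eqref{eq:M12a} holds because $\bX$ is uniform and independent of $\bZ$,
\eqref{eq:M12b} is \eqref{eq:J2}, and \eqref{eq:M12c} uses \eqref{eq:interact}.
For the randomness, Lemma~\ref{lem:double} with $K=M_{12}$ gives
\begin{align}
n\rho_n&\ge H(M_{12}|\bX,\bY)\nonumber\\
&\ge H(M_{12})-n(1+p^{-2})(\epsilon_1+\epsilon_2).\label{eq:rho}
\end{align}
From \eqref{eq:M12c} and \eqref{eq:rho},
\begin{equation}\label{eq:gap}
0\le\limsup\Delta_n/n\le\min(R_{12},\rho)-R^*(D).
\end{equation}
This proves Theorem~\ref{thm:main}(ii).

For the Alice--Charlie link,
\begin{align}
H(M_{13})&\ge I(M_{13};\bX|\bY,M_{12},M_{23})\nonumber\\
&=nH_2(p)-H(\bX|\bY,M)-n\epsilon_2\label{eq:M13}\\
&\ge nH_2(p)-n\lambda D_n-n\epsilon-C\Delta_n-n\epsilon_2,\nonumber
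\end{align}
where the last step is \eqref{eq:stab} averaged over $m$. If
$\min(R_{12},\rho)=R^*(D)$, then $\Delta_n/n\to0$ by \eqref{eq:gap}. So
$R_{13}\ge R^*(D)-\epsilon$ for every $\epsilon>0$. Exchanging Alice and Bob
gives the same for $R_{23}$, which proves Theorem~\ref{thm:main}(iii).

Finally let $p=1/2$. Then $\theta=1$, so $\bX$ and $\bY$ are independent given
$M$. Draw an index $i$ uniformly and independently of everything else. Let $S$
and $T$ be the absolute biases of $X_i$ and $Y_i$ given $(M,i)$. The absolute
bias of $Z_i$ is then $ST$, so $\E[ST]=1-2D_n$. Subadditivity of entropy, with
$H(X_i|Z_i,M)=H(X_i|M)+H(Y_i|M)-H(Z_i|M)$, gives
\begin{align*}
\tfrac1nH(\bX|\bY,M)&\le1-\E[\psi(S)],\\
\tfrac1nH(\bY|\bX,M)&\le1-\E[\psi(T)],\\
\tfrac1nH(\bX|\bZ,M)&\le1-\E[\psi(S)+\psi(T)-\psi(ST)].
\end{align*}
Insert these in \eqref{eq:M13}, in its counterpart for Bob, and in
\eqref{eq:M12a} and \eqref{eq:rho}. This yields the inequalities of
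Theorem~\ref{thm:half} up to $o(1)$. The mean of
$(ST,\psi(S),\psi(T),\psi(ST))$ lies in the convex hull of a continuous image of
$[0,1]^2$. This hull is compact, and each of its points comes from a pair
$(S,T)$ with finitely many values. Passing to a convergent subsequence finishes
the proof of Theorem~\ref{thm:half}.

\noindent\emph{Remark 4:} Suppose \eqref{eq:privC} is relaxed to allow a leakage
of $\ell$ bits per symbol, where $0\le\ell\le R^*(D)$. Then \eqref{eq:M12c} and
\eqref{eq:rho} give $\min(R_{12},\rho)\ge R^*(D)-\ell$. This is also tight:
leave $n\ell$ syndrome bits unmasked in the first protocol of
Section~\ref{sec:ach}.

\appendix

\begin{proof}[Proof of Lemma~\ref{lem:single}]
Let $\varphi(u,v)=(u+v)H_2\big(\frac u{u+v}\big)$, with $\varphi(0,0)=0$, and
write $\bar u=1-u$. Note that $1/\ln4>7/10$. In particular, \eqref{eq:topsoe}
gives $\varphi(u,v)\le2\sqrt{uv}$.

\emph{The case $a=0$.} Let $\omega=\Pr(W=*)>0$. Given $W=0$ or $W=1$, the pair
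$(X,Y)$ is constant. Given $W=*$, the bits $X$ and $Y$ are independent by
\eqref{eq:rankone}. Let them be Bernoulli($\alpha$) and Bernoulli($\beta$), with
biases $s=1-2\alpha$ and $t=1-2\beta$. Put
$q=\bar\alpha\beta+\alpha\bar\beta=(1-st)/2$ and $\Gamma=H(X|Z,W=*)$. Then
$\Pr(Z=1)=\omega q$ and $H(X|Z,W)=\omega\Gamma$. Computing $H(Y|X)-H(Y|X,W)$
gives
\begin{multline*}
I(W;Y|X)/\omega
=\bar\alpha\big[\varphi(\bar\beta/\theta,\beta)-\varphi(\bar\beta,\beta)\big]\\
+\alpha\big[\varphi(\beta/\theta,\bar\beta)-\varphi(\beta,\bar\beta)\big].
\end{multline*}

Let $\mu$ be the measure $(\log e)\,d\xi\,d\zeta$ on $1\le\xi\le1/\theta$,
$0<\zeta\le1$. Since $\partial\varphi/\partial u=\log(1+v/u)$,
\[
\varphi(u/\theta,v)-\varphi(u,v)=\int\frac{uv}{\xi u+\zeta v}\,d\mu.
\]
Taking $u=v=1$ gives $\lambda-2=\int(\xi+\zeta)^{-1}d\mu$. Therefore
\begin{multline*}
I(W;Y|X)/\omega-(\lambda-2)q\\
=\int\frac\zeta{\xi+\zeta}
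\Big[\frac{\bar\alpha\beta\,t}{\xi\bar\beta+\zeta\beta}
-\frac{\alpha\bar\beta\,t}{\xi\beta+\zeta\bar\beta}\Big]d\mu.
\end{multline*}
The two denominators in the bracket are
$\frac12[(\xi+\zeta)\pm(\xi-\zeta)t]$, and $\xi\ge\zeta$. So, for either sign
of $t$,
\[
\frac t{\xi\bar\beta+\zeta\beta}\le\frac{2t}{\xi+\zeta}
\le\frac t{\xi\beta+\zeta\bar\beta}.
\]
As $\bar\alpha\beta-\alpha\bar\beta=(s-t)/2$, the integral is at most
$c\,t(s-t)$, where
\begin{align*}
0\le c:=\int\frac{\zeta\,d\mu}{(\xi+\zeta)^2}
&\le\log e\int_0^1\frac{\zeta\,d\zeta}{1+\zeta}\\
&=\log e-1<0.443<1/\sqrt5.
\end{align*}
We have shown that
\begin{equation}\label{eq:sigma0}
\sigma_0(P)/\omega\ge1-st-c\,t(s-t)-\Gamma.
\end{equation}

If $|st|=1$, then $\Gamma=0$, $t(s-t)\le0$, and $I(X;Z|W)=0$, so both assertions
hold. Assume $|st|<1$. Given $W=*$, the bias of $X$ is $r=\frac{s-t}{1-st}$ when
$Z=1$, and $r'=\frac{s+t}{1+st}$ when $Z=0$. These satisfy
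\[
(1-st)^2(1-r^2)=(1+st)^2(1-r'^2).
\]
Apply the upper bound in \eqref{eq:topsoe}, with the exponent lowered to $1/2$
for $r$ and to $7/10$ for $r'$:
\begin{align}
\Gamma&\le(1-st)\sqrt{1-r^2}\ \frac{1+(1-r'^2)^{1/5}}2\nonumber\\
&\le(1-st)\sqrt{(1-r^2)(1-r'^2/5)}.\label{eq:Gamma}
\end{align}
The last step uses $(\frac{1+z}2)^2\le\frac{1+z^2}2$ and
$(1-r'^2)^{2/5}\le1-\frac25r'^2$.

If $t(s-t)\le0$, then \eqref{eq:sigma0} and \eqref{eq:Gamma} give
$\sigma_0(P)\ge0$. Equality forces $r=r'=0$, that is, $s=t=0$, and then
$I(X;Z|W)=0$.

If $t(s-t)>0$, then $s$ and $t$ have the same sign. Since
$r'-t=s(1-t^2)/(1+st)$, we get $|r'|\ge|t|$. The inequality
$(1-u^2)(1-v^2)\le(1-uv)^2$ now turns \eqref{eq:Gamma} into
\[
\Gamma\le(1-st)\Big(1-\frac{rt}{\sqrt5}\Big)=1-st-\frac{t(s-t)}{\sqrt5}.
\]
Since $c<1/\sqrt5$, \eqref{eq:sigma0} gives $\sigma_0(P)>0$.

\emph{The case $a=1$.} If $\theta=1$, then $\kappa_1=0$ and $W$ is independent
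of $(X,Y)$ under both channels. Complementing $Y$ reduces this to the case
$a=0$. So let $\theta<1$, and put $\gamma=\Pr(Z=0)$. We have
\begin{align*}
I(W;Y|X)&\le1-H(W|X,Y)=\gamma\kappa_1,\\
H(X|Z,W)&\le\gamma H_2(\eta)+\varphi\big(P(0,1),P(1,0)\big)\\
&\le\gamma H_2(\eta)+2\theta\sqrt{P(0,0)P(1,1)}\\
&\le\gamma\big(H_2(\eta)+\theta\big).
\end{align*}
The lower bound in \eqref{eq:topsoe} gives $H_2(\eta)\ge\theta^2$ and
$\lambda\ge4(1-p)=4/(1+\theta)\ge3-\theta$. Hence
\[
\sigma_1(P)\ge\gamma\big(\lambda-2+H_2(\eta)-\theta\big)\ge\gamma(1-\theta)^2.
\]
So $\sigma_1(P)\ge0$. Equality forces $\gamma=0$, in which case $Z$ is constant
and $I(X;Z|W)=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:double}]
Let $\pi$ be the law of one DSBS pair. Let $P$ be any law on $\{0,1\}^2$, and
let $s,t$ be the biases of its marginals. Consider the relative entropies
$\delta_1=\KL(P\|P_Y\pi_{X|Y})$ and $\delta_2=\KL(P\|P_X\pi_{Y|X})$. Pinsker's
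inequality gives
\[
|s-(1-2p)t|\le2\sqrt{\delta_1},\qquad|t-(1-2p)s|\le2\sqrt{\delta_2}.
\]
One of the two left sides is at least $2p\max(|s|,|t|)$, so
$t^2\le(\delta_1+\delta_2)/p^2$. By \eqref{eq:topsoe}, $\psi(t)\le t^2$, and
therefore
\[
\KL(P\|\pi)=\delta_1+\psi(t)\le(1+p^{-2})(\delta_1+\delta_2).
\]
Apply this to the law of $(X_i,Y_i)$ given $K_i=(K,X_1^{i-1},Y_1^{i-1})$ and
average:
\begin{multline*}
I(K_i;X_i,Y_i)\\
\le(1+p^{-2})\big[I(K_i;X_i|Y_i)+I(K_i;Y_i|X_i)\big].
\end{multline*}
Since the source is i.i.d., the left sides sum to $I(K;\bX,\bY)$. For the same
reason $I(K_i;X_i|Y_i)\le I(K;X_i|X_1^{i-1},\bY)$, and these terms sum to
$I(K;\bX|\bY)$. The remaining terms are symmetric.
\end{proof}

\end{document}
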